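\documentclass[a4paper,11pt]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Complexity of difference constraints over a finite set\\ in terms of the width of the set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cifuentes, Soulignac, and Terlisky showed that $m$ difference constraints on $n$ unknowns, restricted to a set $D$ of $k$ reals, can be solved in $O(n+km)$ time. We describe how the difficulty depends on $D$ through its \emph{width} $w<k$, the largest number of consecutive gaps of $D$ that fit in a shortest one-sided period. For every $D$, a Las Vegas algorithm solves the system in $O(n)+\Ot(w(m+k))$ expected time, and the largest minimal infeasible system has $(w+o(1))n$ constraints as $n\to\infty$. Under the moderate-dimension Orthogonal Vectors hypothesis, the factor $w$ in the time cannot be lowered to $w^{1-\eps}$ on any family of sets in which a set of width at least $j$ can be built in $j^{O(1)}$ time.
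\end{abstract}

\section{Introduction}

Let $D=\{d_1<\ldots<d_k\}$ be a set of $k\geq2$ real numbers. A \emph{system of difference constraints} $(X,S)$ consists of a set $X$ of $n$ unknowns and a family $S$ of $m$ inequalities $x-y\leq b$, with $x,y\in X$ and $b\in\mathbb R$. All our systems are restricted to $D$. That is, a \emph{feasible solution} is a function $s\colon X\to D$ that satisfies all of $S$, and the system is \emph{feasible} when it has one. An infeasible system is \emph{minimal} if the removal of any constraint makes it feasible. Reals are added, subtracted, and compared in constant time, and $\Ot$ hides polylogarithmic factors.

Fishburn's algorithm~\cite{Fis} starts with $s(x)=d_k$ for every $x$. While some constraint $x-y\leq b$ is violated, it lowers $s(x)$ to the largest element of $D$ not exceeding $s(y)+b$, and it reports infeasibility if there is no such element. Cifuentes, Soulignac, and Terlisky~\cite{CST} implemented it in $O(n+km)$ time.

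This bound sees only the cardinality of $D$. Yet, if $D$ is an arithmetic progression, then rounding the constraints yields a shortest path problem with small integer weights, which takes near-linear time~\cite{BNW,HJS}. We ask \emph{which property of $D$ makes its systems easy or hard}.

Say that $\tau\neq0$ is a \emph{period} of $D$ when
\[
 (D+\tau)\cap[d_1,d_k]\subseteq D.
\]
Periods are one-sided, as $-\tau$ need not be a period when $\tau$ is. The number $d_k-d_1$ is always a period, and every period with $|\tau|\leq d_k-d_1$ has the form $d_j-d_1$ or $d_j-d_k$. Hence, we can define
\[
 \lambda=\min\{|\tau| : \tau\text{ is a period of }D\},\qquad
 w=\max\{j-i : d_j-d_i\leq\lambda\}.
\]
We call $w$ the \emph{width} of $D$; note that $1\leq w<k$. An arithmetic progression has width $1$, and a union of $t$ progressions with a common difference has width at most $t$, provided that all of them continue up to the same end of $D$. On the other hand, $\{1,2,4,\ldots,2^{k-1}\}$ has width $k-2$ for $k\geq3$, and $\{\pm1,\ldots,\pm t\}$, a progression with one element missing, has width $k/2$.

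In this article we give three results that single out the width.
\begin{enumerate}[1., itemsep=.05\baselineskip,topsep=.3\baselineskip]
 \item Every system can be solved in $O(n)+\Ot(w(m+k))$ expected time (Theorem~\ref{thm:algorithm}).
 \item For every fixed $D$, the largest minimal infeasible system on $n$ unknowns has $(w+o(1))n$ constraints (Theorem~\ref{thm:helly}). Over $\mathbb R$, such a system is a negative cycle, so it has at most $n$.
 \item For every $D$, Orthogonal Vectors on sufficiently many vectors reduces to feasibility over $D$ (Theorem~\ref{thm:ov}). Under the moderate-dimension Orthogonal Vectors hypothesis, this rules out time $w^{1-\eps}(n+m)^{1+o(1)}+k^{O(1)}$ on every family in which a set of width at least $j$ can be built in $j^{O(1)}$ time (Corollary~\ref{cor:ov}).
\end{enumerate}
For instance, systems over $\{-t,\ldots,t\}$ take near-linear time, whereas forbidding the value $0$ makes the bound of~\cite{CST} essentially optimal under that hypothesis. The hard systems are sparse, and their size is at least a large power of $k$; we claim no lower bound for dense systems. When $w=\Theta(k)$, the implementation of~\cite{CST} remains preferable to our algorithm.

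The bound $O(km)$ also arises in arc consistency for monotonic constraints~\cite{VDT}, again regardless of the values in the domain. The size of a largest minimal infeasible system is a Helly number. Helly numbers of discrete sets have been studied for arbitrary convex constraints~\cite{AW}, including products of subsets of the line~\cite{Dil}. We know of no earlier classification of finite sets with respect to difference constraints.

Several of our tools are borrowed. The algorithm passes through a path problem with capped labels, which is close to the minimum initial credit problem~\cite{CIP} and to the routing of electric cars~\cite{DKTZ,EFS}. Dijkstra's algorithm with potentials handles such caps when there are no positive cycles~\cite{DKTZ,EFS}, and~\cite{CIP} eliminates cycles by deleting vertices whose value they determine. We combine these ideas with the scaling and low-diameter decompositions of~\cite{BNW}. Our lower bounds use lattice graphs with unique straight paths, as in Hesse~\cite{Hes} and Coppersmith and Elkin~\cite{CE}. The idea of reducing their degree by alternating between coordinates is Hesse's.

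\section{An efficient algorithm}

A \emph{network} is a digraph in which each arc $e$ has an integer \emph{gain} $g(e)$ and an integer \emph{cap} $c(e)$. Its \emph{size} is the maximum of its number of vertices, its number of arcs, and the absolute values of its gains and caps. The gain $g(P)$ of a walk $P$ is the sum of the gains of its arcs, and a cycle is \emph{positive} when its gain is. The suffixes of $P$ include $P$ and the empty walk. A \emph{labeling} $z$ assigns a nonnegative integer to each vertex, and it is \emph{closed} when
\[
 z(v)\geq\min\{c(e),\,z(u)+g(e)\}\qquad\text{for every arc }e=uv.
\]
There is a least closed labeling $z^*$. It is reached from $0$ by \emph{propagation}, that is, by repeatedly raising $z(v)$ to the right-hand side of a violated inequality. We first compute $z^*$ in near-linear time, and then we encode a system as a network of size $O(wm+k)$.

Let $z$ be closed, and suppose all caps are at least $C$. Then every arc $e=uv$ with $z(v)<C$ satisfies $z(v)\geq z(u)+g(e)$. Adding these inequalities gives two facts.
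\begin{enumerate}[(F1), itemsep=.05\baselineskip,topsep=.3\baselineskip]
 \item Every positive cycle has a vertex with label at least $C$.
 \item If every suffix of a walk $P$ from $u$ to $v$ has gain at least $-\gamma$, then $z(v)\geq\min\{z(u)+g(P),\,C-\gamma\}$.
\end{enumerate}
For (F2), add from the last vertex with label at least $C$, or from $u$ if there is none.

We also need two known results. The first is that, for polynomially bounded integer weights, single-source distances or a negative cycle can be found in near-linear time~\cite[Theorem~1.1]{HJS}. The second is the \emph{low-diameter decomposition}~\cite[Lemma~1.2]{BNW}. Given a digraph $G$ with $\nu$ vertices, nonnegative integer lengths $\ell$, and an integer $\Delta>0$, it finds in near-linear time a random set of arcs $F$ with these properties: any two vertices in a strong component of $G-F$ are at distance at most $\Delta$ in $G$, and each arc $e$ is in $F$ with probability $O(\ell(e)\log^2\nu/\Delta+\nu^{-10})$.

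In Lemmas~\ref{lem:spread}--\ref{lem:network}, all networks have size at most $2N$, and $B$ is an integer with $1\leq B\leq N$. Before decomposing, we subdivide loops and parallel arcs, and add isolated vertices until $\nu$ is a large constant multiple of $N$. Thus, there is a positive integer $\Lambda=O(\log^2N)$ such that every fixed walk of length at most $2\Delta/\Lambda$ avoids $F$ with probability at least $1/2$.

\begin{lemma}\label{lem:spread}
 Let $H$ be a network whose caps are at least $B$, and $Z$ be a set of vertices that meets every positive cycle. A labeling $y$ with the following properties can be computed in $\Ot(N)$ time:
 \begin{enumerate}[a), itemsep=.05\baselineskip,topsep=.3\baselineskip]
  \item $y\leq z$ for every closed labeling $z$ that is at least $B$ on $Z$.
  \item If a walk ending at $v$ has gain at least $\beta$, and all its suffixes have gain at least $\beta-B$, then $y(v)\geq\beta$.
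 \end{enumerate}
\end{lemma}

\begin{proof}
 Delete the arcs that enter $Z$, and let $y$ be the least closed labeling of the remaining network that is at least $B$ on $Z$. Then a) holds. For b), apply (F2) with $C=B$ and $\gamma=B-\beta$ to the suffix that starts at the last vertex in $Z$, or to the whole walk if it avoids $Z$.

 No positive cycle remains, so one shortest path computation gives the maximum gain $\phi(v)$ of a walk ending at each $v$. When an arc $e=uv$ raises $y(v)$, the new value satisfies $y(v)-\phi(v)\leq y(u)+g(e)-\phi(v)\leq y(u)-\phi(u)$. Hence, if propagation always scans an unscanned vertex with maximum $y-\phi$, as in Dijkstra's algorithm, then no label changes after its vertex is scanned.
\end{proof}

\begin{lemma}\label{lem:hit}
 Let $H$ be a network whose caps are at least $(\Lambda+2)B$. In $\Ot(N)$ expected time we can find a set $Z$ that meets every positive cycle and such that $z^*\geq B$ on $Z$.
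\end{lemma}

\begin{proof}
 Call $v$ \emph{high} if $z^*(v)\geq B$. We keep a set $Z$ of high vertices, initially the heads of the arcs with gain at least $B$. For the current $Z$, define
 \[
  \phi_h(v)=\sup\{g(P)-|P|B/h : P\text{ is a walk of }H-Z\text{ ending at }v\}\geq0,
 \]
 where $|P|$ is the number of arcs of $P$. Initially $\phi_1=0$. For $h=1,2,4,\ldots$, we assume that $\phi_h<B$ everywhere, and we enlarge $Z$ until $\phi_{2h}<B$ everywhere. After $O(\log N)$ such rounds, $h>2NB$. Then $H-Z$ has no positive cycle, because a simple one would make $\phi_h$ infinite.

 At the start of a round, fix $G=H-Z$ and $\phi=\phi_h$. For each arc $e=uv$ of $G$, let
 \[
  \bar g(e)=g(e)+\phi(u)-\phi(v)\leq B/h,\qquad \ell(e)=\max\{0,-\bar g(e)\}.
 \]
 A \emph{trial} has three steps. First, decompose $G$ with lengths $\ell$ and $\Delta=\Lambda B$ to obtain $F$; both are multiplied by $h$ to make them integral. Second, find the union $Y$ of the strong components of $G-F$ that contain a positive cycle. Third, apply Lemma~\ref{lem:spread} to $G-F$ and $Y$, and insert into $Z$ every $v$ with $y(v)\geq B$. We repeat trials until $\phi_{2h}<B$, which is tested by a shortest path computation. Each trial takes $\Ot(N)$ time, so it suffices to prove that:
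 \begin{enumerate}[(i), itemsep=.05\baselineskip,topsep=.3\baselineskip]
  \item every inserted vertex is high, and
  \item a round needs $O(\log N)$ trials in expectation.
 \end{enumerate}

 (i) Let $v\in Y$. By (F1), its component has a vertex $u$ with $z^*(u)\geq(\Lambda+2)B$. There is a path from $u$ to $v$ in $G$ of length at most $\Lambda B$. As $0\leq\phi<B$, each of its suffixes has gain at least $-(\Lambda+1)B$, so $v$ is high by (F2). Therefore, $y\leq z^*$ by Lemma~\ref{lem:spread}a.

 (ii) Call a walk of $G$ \emph{steep} if it has at most $2h$ arcs, gain at least $B$, and no suffix of negative gain. Along a steep walk, the values $\bar g(e)$ have a positive sum, and the positive ones add up to at most $2B$. Hence, its length is at most $2B$, and it avoids $F$ with probability at least $1/2$. In that case its last vertex is inserted, by Lemma~\ref{lem:spread}b with $\beta=B$. Fixing one steep walk for each possible last vertex, we see that all these vertices are in $Z$ after $O(\log N)$ trials in expectation.

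 At that moment, every walk of $H-Z$ with at most $2h$ arcs has gain at most $B-1$, since otherwise its shortest prefix of gain at least $B$ would be steep. Cut an arbitrary walk $P$ of $H-Z$ into pieces with $2h$ arcs and a shorter remainder. Each full piece contributes a negative amount to $g(P)-|P|B/(2h)$, and the remainder contributes at most $B-1$. Thus, $\phi_{2h}<B$.
\end{proof}

For a network $G$ and a labeling $z\leq z^*$, let $G_z$ be the network in which $e=uv$ has gain $g(e)+z(u)-z(v)$ and cap $c(e)-z(v)$. A labeling $y$ is closed in $G_z$ exactly when $z+y$ is closed in $G$, so the least one is $z^*-z$. Algorithm~\ref{alg:network} repeatedly reduces an upper bound $K$ on this difference.

\begin{algorithm}
\caption{Least closed labeling}\label{alg:network}
\begin{algorithmic}[1]
 \Require a network $G$ of size $N$
 \Ensure the least closed labeling $z^*$ of $G$
 \State $z:=0$ and $K:=N$
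 \While{$K\geq2\Lambda+6$}\label{step:loop}
  \State $\alpha:=\lfloor K/(2\Lambda+6)\rfloor$ and $B:=2\alpha$
  \State obtain $H$ from $G_z$ by deleting the arcs with cap less than $K-B$
  \State compute $Z$ from $H$ with Lemma~\ref{lem:hit}
  \State compute $y$ from $H$ and $Z$ with Lemma~\ref{lem:spread}
  \State $z:=z+y$ and $K:=K-\alpha$
 \EndWhile
 \State propagate from $z$ until it is closed, and \Return $z$\label{step:finish}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:network}
 Algorithm~\ref{alg:network} returns $z^*$ in $\Ot(N)$ expected time.
\end{lemma}

\begin{proof}
 We show that $z\leq z^*\leq z+K$ whenever Step~\ref{step:loop} is reached. This holds initially because the constant labeling $N$ is closed. In an iteration, the lemmas apply because $K-B\geq(\Lambda+2)B$. The labeling $z^*-z$ is closed in $H$, so it is at least $B$ on $Z$, and $y\leq z^*-z$ follows.

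 It remains to see that $y(v)\geq\alpha$ when $z^*(v)-z(v)>K-\alpha$. Trace back the propagation in $G_z$ that gives $v$ its final label. This yields a walk $v_0,e_1,v_1,\ldots,e_t,v_t=v$ and labels $l_0,\ldots,l_t\leq K$ such that $l_0=0$, $l_t>K-\alpha$, and $l_i=\min\{c(e_i),l_{i-1}+g(e_i)\}$, with the gains and caps of $G_z$. Let $j$ be the last index with $l_j\leq K-B$. The subwalk from $v_j$ to $v$ lies in $H$, and its gain is at least $l_t-l_j>\alpha$. Its suffix from $v_i$ has gain at least $l_t-l_i>-\alpha=\alpha-B$. Hence, $y(v)\geq\alpha$ by Lemma~\ref{lem:spread}b.

 Since $\alpha\geq K/(4\Lambda+12)$, there are $O(\Lambda\log N)$ iterations. Step~\ref{step:finish} raises each label $O(\Lambda)$ times, so it takes $O(\Lambda N)$ time if we keep a list of the vertices whose label has changed.
\end{proof}

Replacing $D$ by $-D$, and each constraint $x-y\leq b$ by $y-x\leq b$, preserves feasibility, $\lambda$, and $w$, while it changes the sign of every period. We refer to this operation as \emph{reflection}.

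\begin{theorem}\label{thm:algorithm}
 There is a Las Vegas algorithm that, given $(X,S)$ and $d_1<\ldots<d_k$, finds a feasible solution or reports that none exists in $O(n)+\Ot(w(m+k))$ expected time.
\end{theorem}

\begin{proof}
 To find $\lambda$, test the candidates $d_j-d_1$ ($j>1$) and $d_j-d_k$ ($j<k$) by increasing absolute value. Each test is a merge that takes $O(k)$ time, and at most $2w$ candidates are tested. By reflection, assume that $+\lambda$ is a period. Then $D$ contains $d_1,d_1+\lambda,\ldots$ up to $d_k$, so $d_k-d_1<k\lambda$. A constraint with $|b|>d_k-d_1$ always holds or always fails, so assume there is none. Also, discard the unknowns that occur in no constraint.

 Let $\hat D=D+\lambda\mathbb Z$, and let $a_1<\ldots<a_\rho=d_1$ be the elements of $\hat D$ in $(d_1-\lambda,d_1]$. Every class $a_r+\lambda\mathbb Z$ meets $D\cap(d_k-\lambda,d_k]$, hence $\rho\leq w+1$. Let $t_r$ be the least integer with $a_r+t_r\lambda\in D$, and note that $t_\rho=0$. As $\lambda$ is a period,
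 \begin{equation}\label{eq:member}
  a_r+t\lambda\in D\quad\Longleftrightarrow\quad t\geq t_r\ \text{ and }\ a_r+t\lambda\leq d_k.
 \end{equation}
 Build a network with a vertex $(x,r)$ for each $x\in X$ and $1\leq r\leq\rho$. A label $t$ at $(x,r)$ stands for the bound $x\geq a_r+t\lambda$. There are two kinds of arcs.
 \begin{itemize}[itemsep=.05\baselineskip,topsep=.3\baselineskip]
  \item For each constraint $x-y\leq b$ and each $r$, let $a_{r'}+g\lambda$ be the least element of $\hat D$ that is at least $a_r-b$. Add an arc from $(x,r)$ to $(y,r')$ with gain $g$ and cap $k+1$.
  \item For each $x$ and $r<\rho$, add an arc from $(x,r)$ to $(x,r+1)$ with gain $0$ and cap $t_r-1$.
 \end{itemize}
 The network has size $O(wm+k)$, and all the quotients and residues are found by binary search. Compute $z^*$ with Lemma~\ref{lem:network}, and let $s^*(x)=\max_r\{a_r+z^*(x,r)\lambda\}$. The theorem follows from these statements:
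 \begin{enumerate}[(i), itemsep=.05\baselineskip,topsep=.3\baselineskip]
  \item if $s$ is a feasible solution, then $s^*\leq s\leq d_k$, and
  \item if $s^*\leq d_k$, then $s^*$ is a feasible solution.
 \end{enumerate}

 (i) It is enough to show that $z(x,r)=\lfloor(s(x)-a_r)/\lambda\rfloor$ is closed. For an arc of the first kind, $s(y)\geq a_r-b+z(x,r)\lambda$. As $s(y)\in\hat D$, this gives $s(y)\geq a_{r'}+(g+z(x,r))\lambda$. For an arc of the second kind, let $t=\min\{t_r-1,z(x,r)\}$. Then $s(x)\geq a_r+t\lambda$, and the latter number is not in $D$. Hence, $s(x)\geq a_{r+1}+t\lambda$.

 (ii) Let $r$ attain the maximum that defines $s^*(x)$. If $z^*(x,r)<t_r$, then $r<\rho$ and $z^*(x,r+1)\geq z^*(x,r)$, contrary to the choice of $r$. Thus, $s^*(x)\in D$ by~\eqref{eq:member}. Moreover, no label reaches $k+1$, because $a_1+(k+1)\lambda>d_k$. So, for a constraint $x-y\leq b$, its arc leaving $(x,r)$ gives $s^*(y)\geq a_{r'}+(z^*(x,r)+g)\lambda\geq s^*(x)-b$.
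\end{proof}

\section{Expressing implications}

Fix consecutive elements $f_0<\ldots<f_w$ of $D$ with $f_w-f_0\leq\lambda$, and let $W=\{f_0,\ldots,f_w\}$. Write $[t]=\{0,\ldots,t-1\}$. Both of our lower bounds rest on the following lemma: as no period is shorter than $\lambda$, every implication between upper bounds can be expressed on $W$.

\begin{lemma}\label{lem:implication}
 For all $p,q\in[w]$, we can build in $k^{O(1)}$ time a system with $O(k^2)$ unknowns and constraints, and with two distinguished unknowns $y$ and $x$, such that:
 \begin{enumerate}[a), itemsep=.05\baselineskip,topsep=.3\baselineskip]
  \item Every feasible solution satisfies the implication $y\leq f_p\Rightarrow x\leq f_q$.
  \item Every assignment of values in $W$ to $y$ and $x$ that satisfies this implication extends to a feasible solution.
 \end{enumerate}
\end{lemma}

\begin{proof}
 Write $d^+$ for the successor of $d$ in $D$. We define pairs $\alpha_i\leq\beta_i$ of elements of $D\setminus\{d_k\}$, starting with $\alpha_0=f_0$ and $\beta_0=f_p$. Note that $\beta_0-\alpha_0<\lambda$. Suppose $\sigma=\beta_i-\alpha_i$ satisfies $0<\sigma<\lambda$. Since $\sigma$ is not a period, there is $\alpha_{i+1}\in D$ such that $\alpha_{i+1}+\sigma$ lies strictly between two consecutive elements of $D$. Call them $\beta_{i+1}$ and $\beta_{i+1}^+$. Then $0\leq\beta_{i+1}-\alpha_{i+1}<\sigma$, so no pair is repeated, and we reach $\alpha_t=\beta_t$ for some $t<k^2$.

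 Take new unknowns $z_0,\ldots,z_t$ with the constraints
 \[
  z_0-y\leq0,\qquad z_{i+1}-z_i\leq\max\{\alpha_{i+1}-\alpha_i,\ \beta_{i+1}^+-\beta_i^+\}\quad(0\leq i<t).
 \]
 Both terms of the maximum are less than $\beta_{i+1}^+-\beta_i$, so $z_i\leq\beta_i$ forces $z_{i+1}\leq\beta_{i+1}$. Also, the constraints among the $z_i$ hold when $z_i=\alpha_i$ for all $i$, and when $z_i=\beta_i^+$ for all $i$. Writing $z=z_t$ and $a=\alpha_t$, we have:
 \begin{enumerate}[(i), itemsep=.05\baselineskip,topsep=.3\baselineskip]
  \item $y\leq f_p$ forces $z\leq a$;
  \item every $y\geq f_0$ is compatible with $z=a$, and every $y>f_p$ is compatible with $z=a^+$.
 \end{enumerate}
 Carry out the same construction in $-D$, starting with the pair $-f_w\leq-f_{q+1}$, and reflect it. This gives constraints that link $x$ to a new unknown $z'$, and an element $e\in D\setminus\{d_k\}$, such that:
 \begin{enumerate}[(i), start=3, itemsep=.05\baselineskip,topsep=.3\baselineskip]
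  \item $x>f_q$ forces $z'\geq e^+$;
  \item every $x\leq f_w$ is compatible with $z'=e^+$, and every $x\leq f_q$ is compatible with $z'=e$.
 \end{enumerate}
 Finally, add $z'-z\leq\max\{e-a,\,e^+-a^+\}$. This bound is less than $e^+-a$, so $z\leq a$ forces $z'\leq e$, and a) follows from (i) and (iii). For b), use (ii) and (iv) with $(z,z')=(a^+,e^+)$ when $y>f_p$, and with $(z,z')=(a,e)$ otherwise.
\end{proof}

A \emph{request} in a digraph $G$ is a triple $(u,v,p)$, where $u$ and $v$ are vertices and $p\in[w]$ is its \emph{level}. It is \emph{served} when $G$ has a path from $u$ to $v$. A list of requests $(u_i,v_i,p_i)$, $1\leq i\leq T$, is \emph{ordered} when $p_1\geq\ldots\geq p_T$ and there is no path from $u_i$ to $v_j$ for $i<j$ with $p_i=p_j$.

The \emph{system of $G$ and the list} has the vertices of $G$ among its unknowns, and a constraint $v-u\leq0$ for each arc $uv$. It also expresses the conditions
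\[
 u_1\leq f_{p_1},\qquad v_i\leq f_{p_i}\Rightarrow u_{i+1}\leq f_{p_{i+1}}\quad(1\leq i<T),\qquad v_T>f_{p_T}.
\]
The implications come from Lemma~\ref{lem:implication}, each with its own auxiliary unknowns. The first and last conditions are written as $u_1-z\leq f_{p_1}-d_k$ and $z'-v_T\leq d_1-f_{p_T+1}$, for new unknowns $z$ and $z'$. Altogether, the conditions take $O(k^2T)$ unknowns and constraints, which depend only on the list.

\begin{lemma}\label{lem:requests}
 The system of a digraph and an ordered list is infeasible if and only if every request is served.
\end{lemma}

\begin{proof}
 If every request is served, then a feasible solution has $v_i\leq u_i\leq f_{p_i}$ for all $i$, by induction. This contradicts $v_T>f_{p_T}$.

 Otherwise, let request $i$ be unserved. Let $s(v)$ be the minimum of $f_w$ and of the values $f_{p_j}$ such that $j\leq i$ and $u_j$ has a path to $v$. Then $s$ takes values in $W$ and satisfies the constraints of the arcs. Since $s(u_j)\leq f_{p_j}$ for $j\leq i$, it satisfies the first condition and the first $i-1$ implications.

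 Suppose $s(v_l)\leq f_{p_l}$ for some $l\geq i$. Then some $u_j$ with $j\leq i$ and $p_j\leq p_l$ has a path to $v_l$. As the list is ordered, $p_j=p_l$ and $j=l=i$, contrary to the choice of $i$. Hence, the remaining conditions hold as well, and $s$ extends to a feasible solution by Lemma~\ref{lem:implication}b.
\end{proof}

We apply Lemma~\ref{lem:requests} to the following lattice graph $\Gamma$. Its parameters are positive integers $r$, $q$, $L$, and $M$ with $q^r\leq w$. For $p\in[q]^r$, let $\hat p=(p,\|p\|^2)\in\mathbb Z^{r+1}$. The entries of $\hat p$ are less than $k^2$, because $\|p\|\leq r(q-1)\leq q^r-1$. The vertices of $\Gamma$ are the pairs $(i,x)$ with $0\leq i\leq L$ and $x\in[M+Lk^2]^{r+1}$. There is an arc from $(i,x)$ to $(i+1,x+\hat p)$ for every $p\in[q]^r$, whenever both are vertices.

For $x\in[M]^{r+1}$ and $p\in[q]^r$, the path $(0,x),(1,x+\hat p),\ldots,(L,x+L\hat p)$ is a \emph{line} with \emph{direction} $p$. Distinct lines share no arcs. Assign a different level to each direction, and make one request for each line, consisting of its two ends and the level of its direction.

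\begin{lemma}\label{lem:lattice}
 Each line is the only path between its ends, and the requests of $\Gamma$ can be sorted into an ordered list.
\end{lemma}

\begin{proof}
 Let $\psi_p(\xi,\eta)=2\langle p,\xi\rangle-\eta$ for $\xi\in\mathbb Z^r$ and $\eta\in\mathbb Z$. A step in direction $p'$ increases $\psi_p$ by $\|p\|^2-\|p-p'\|^2$. Hence, a path from $(0,x')$ to $(L,x+L\hat p)$ whose steps have directions $p^{(1)},\ldots,p^{(L)}$ satisfies
 \[
  \psi_p(x')-\psi_p(x)=\sum_{i=1}^L\|p-p^{(i)}\|^2.
 \]
 So either the path is the line that starts at $x$ with direction $p$, or $\psi_p(x')>\psi_p(x)$. This proves uniqueness. It also shows that we get an ordered list if we sort by decreasing level, and sort the lines with direction $p$ by nondecreasing $\psi_p(x)$.
\end{proof}

\section{Minimal infeasible systems}

\begin{theorem}\label{thm:helly}
 The following statements hold for every set $D$ with $k\geq 2$ elements and width $w$:
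 \begin{enumerate}[a), itemsep=.05\baselineskip,topsep=.3\baselineskip]
  \item Every infeasible system on $n$ unknowns has an infeasible subsystem with at most $wn+1$ constraints.
  \item Some minimal infeasible system on at most $n$ unknowns has at least $wn-O(n^{4/5})$ constraints, where the hidden constant depends on $k$.
 \end{enumerate}
\end{theorem}

\begin{proof}
 a) By reflection, assume that $+\lambda$ is a period. Run Fishburn's algorithm, and trace back the updates that lead to its failure. We obtain unknowns $x_0,\ldots,x_t$, constraints $e_l\colon x_l-x_{l-1}\leq b_l$, and values $y_0=d_k,y_1,\ldots,y_{t-1}$ such that
 \[
  y_l=\max\{d\in D : d\leq y_{l-1}+b_l\}\quad(0<l<t),\qquad y_{t-1}+b_t<d_1.
 \]
 For $0<l<t$, the value $y_l$ is assigned to $x_l$ by an update, and these updates are in chronological order. So $y_l<d_k$, and the values of a repeated unknown strictly decrease. By induction, every feasible solution $s$ of $e_1,\ldots,e_l$ has $s(x_l)\leq y_l$ for $l<t$. In particular, $e_1,\ldots,e_t$ is infeasible.

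 Let $j<t$ be the least index such that $x_j=x_i$ and $y_j\leq y_i-\lambda$ for some $i<j$, and let $j=t$ if there is none. We claim that $e_1,\ldots,e_j$ is infeasible. Suppose that $j<t$ and that $s$ is a feasible solution of these constraints, and let $q_l=\lfloor(y_l-s(x_l))/\lambda\rfloor\geq0$. For $0<l\leq j$,
 \[
  s(x_l)+q_{l-1}\lambda\leq s(x_{l-1})+b_l+q_{l-1}\lambda\leq y_{l-1}+b_l<d_k.
 \]
 As $\lambda$ is a period, the left-hand side belongs to $D$, so it is at most $y_l$. Hence, $q_l\geq q_{l-1}$. But $q_j\leq q_i-1$ by the choice of $j$, a contradiction.

 To bound $j$, fix an unknown $x$ and consider the values $y_l$ with $0<l<j$ and $x_l=x$. They are distinct. If $d_a$ is the smallest and $d_b$ is the largest, then $d_b<d_a+\lambda$ and $b<k$. Since $d_a+\lambda$ either belongs to $D$ or exceeds $d_k$, we get $d_{b+1}\leq d_a+\lambda$. Thus, there are at most $b+1-a\leq w$ such values. Summing over $x$ gives $j-1\leq wn$.

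 b) Take $\Gamma$ with $r=1$, $q=w$, and $M=L^2$. It has $(L+1)(L^2+Lk^2)^2$ vertices and $wL^4$ lines, so its system has $L^5+O(L^4)$ unknowns. The system is infeasible by Lemmas~\ref{lem:requests} and~\ref{lem:lattice}. If we delete one of the $wL^5$ arcs that lie on lines, then the list remains ordered and a request becomes unserved, so the system becomes feasible. Therefore, every minimal infeasible subsystem contains the constraints of all these arcs. The largest $L$ that gives at most $n$ unknowns satisfies $L^5\geq n-O(n^{4/5})$.
\end{proof}

\section{A lower bound on the time}

In the \emph{Orthogonal Vectors} problem we are given two lists $A$ and $A'$ of $N$ vectors in $\{0,1\}^\delta$, and we must decide whether $\langle a,a'\rangle=0$ for some $a\in A$ and $a'\in A'$. The next theorem tests all $N^2$ pairs with little more than $\delta N^2/w$ constraints, whatever the set $D$.

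\begin{theorem}\label{thm:ov}
 For every $\eps>0$ there is a constant $C$ with the following property. Given any $D$ and an instance of Orthogonal Vectors with $N\geq k^C$, we can build in $O(\delta N^2/w^{1-\eps})$ time a system such that:
 \begin{enumerate}[a), itemsep=.05\baselineskip,topsep=.3\baselineskip]
  \item It is feasible if and only if there is an orthogonal pair.
  \item It has $O(\delta N^2/w^{1-\eps})$ unknowns and constraints.
 \end{enumerate}
 The hidden constants depend only on $\eps$.
\end{theorem}

\begin{proof}
 Take $\Gamma$ with $r=\lceil1/\eps\rceil$, $q=\lfloor w^{1/r}\rfloor$, $L=k^3$, and $M=2k^5$. Then $q\leq w^\eps$ and $q^r\geq w/2^r$. Write its vertices as $(i,\xi,\eta)$, with $\xi\in\mathbb Z^r$ and $\eta\in\mathbb Z$. The \emph{out-key} of this vertex is $(i,\xi\bmod q,\eta)$, and its \emph{in-key} is $\xi$. Let $I=\{k^5,\ldots,2k^5-1\}$. Call an out-key \emph{proper} if it lies in $[L]\times[q]^r\times I$, and an in-key \emph{proper} if it lies in $I^r$. There are $N_1=Lq^rk^5$ proper out-keys and $N_2=k^{5r}$ proper in-keys.

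 For every proper out-key $(i,\mu,\eta)$ and proper in-key $\xi$, some arc of a line has the former at its tail and the latter at its head. Indeed, let $p=(\xi-\mu)\bmod q$. The arc from $(i,\xi-p,\eta)$ to $(i+1,\xi,\eta+\|p\|^2)$ lies on the line with direction $p$ that starts at $(\xi-(i+1)p,\ \eta-i\|p\|^2)\in[M]^{r+1}$.

 Split $A$ into blocks of $N_1$ vectors and $A'$ into blocks of $N_2$ vectors, repeating vectors to fill the last blocks. For each pair of blocks make a copy of $\Gamma$, and index the two blocks by the proper out-keys and in-keys, respectively. Each vertex gets an \emph{out-vector} from $A$ and an \emph{in-vector} from $A'$ according to its keys; for a key that is not proper, use the first vector of the list. Merging the requests of all the copies by level gives an ordered list. An arc is \emph{blocked} if the out-vector of its tail is orthogonal to the in-vector of its head. By the previous paragraph, there is an orthogonal pair if and only if some line has a blocked arc.

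 We now represent the unblocked arcs without listing them. Remove all the arcs of each copy, and add vertices $(i,t,j,x)$ for $i\in[L]$, $1\leq t\leq\delta$, $0\leq j\leq r$, and $x\in[3k^5]^{r+1}$. Insert the following arcs whenever both ends exist, where $\mathbf e_j$ is the $j$th unit vector of $\mathbb Z^r$:
 \begin{itemize}[itemsep=.05\baselineskip,topsep=.3\baselineskip]
  \item from $(i,x)$ to $(i,t,0,x)$, if coordinate $t$ of the out-vector of $(i,x)$ is $1$;
  \item from $(i,t,j-1,x)$ to $(i,t,j,x+(h\mathbf e_j,h^2))$, for $1\leq j\leq r$ and $h\in[q]$;
  \item from $(i,t,r,x)$ to $(i+1,x)$, if coordinate $t$ of the in-vector of $(i+1,x)$ is $1$.
 \end{itemize}
 We output the system of this digraph and the merged list.

 a) There is a path from $(i,x)$ to $(i+1,x')$ exactly when these vertices were joined by an unblocked arc. Hence, the list is still ordered and, by Lemma~\ref{lem:lattice}, a request is served exactly when its line has no blocked arc. Now apply Lemma~\ref{lem:requests}.

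 b) Each copy has $O(\delta qLk^{5(r+1)})$ vertices and arcs. Its at most $wM^{r+1}$ requests add $O(k^2wM^{r+1})=O(Lk^{5(r+1)})$ unknowns and constraints. For large $C$ we have $N\geq N_1,N_2$, so there are $O(N^2/(N_1N_2))$ copies. As $N_1N_2=Lq^rk^{5(r+1)}$, the total is
 \[
  O(\delta N^2q/q^r)=O(\delta N^2/w^{1-\eps}).
 \]
 Building the $w^2$ systems of Lemma~\ref{lem:implication} and sorting the lines of one copy takes $k^{O(r)}$ time, which is $O(N)$ for large $C$. The rest of the construction takes constant time for each vertex, candidate arc, and constraint counted above.
\end{proof}

The \emph{moderate-dimension Orthogonal Vectors hypothesis}~\cite{GIKW} states that no algorithm solves Orthogonal Vectors in $N^{2-\gamma}\delta^{O(1)}$ time for a constant $\gamma>0$. It used to be derived from the Strong Exponential Time Hypothesis, whose refutation was announced in 2026 (see~\cite{CIMY}), so we take it as an assumption in its own right. It is understood in the same machine model as the algorithms being excluded. The usual word RAM suffices when $D$ consists of integers with $O(\log k)$ bits, because every bound in our systems is a difference of two elements of $D$.

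\begin{corollary}\label{cor:ov}
 Let $D_1,D_2,\ldots$ be sets such that $D_j$ has width at least $j$ and can be built in $j^{O(1)}$ time, and let $\eps>0$. Under the moderate-dimension Orthogonal Vectors hypothesis, no algorithm decides feasibility over all these sets in $w^{1-\eps}(n+m)^{1+o(1)}+k^{O(1)}$ time.
\end{corollary}

\begin{proof}
 Given lists of $N$ vectors, use $D_j$ with $j=\lceil N^\gamma\rceil$. Choose the constant $\gamma>0$ so small that, for large $N$, the time to build $D_j$, the additive term $k^{O(1)}$, and the threshold $k^C$ of Theorem~\ref{thm:ov} for $\eps/2$ are all at most $N$. Then such an algorithm would solve Orthogonal Vectors in time
 \[
  (\delta N^2)^{1+o(1)}/w^{\eps/2}\leq\delta^{O(1)}N^{2-\gamma\eps/2+o(1)}.\qedhere
 \]
\end{proof}

For monotone circuits, no hypothesis is needed. Choudhury et al.~\cite[Theorem~4]{CLSS} prove that, for each fixed $\gamma>0$, a monotone circuit that recognizes the absence of an orthogonal pair in dimension $\delta=N^\gamma$ has size at least $N^{2-\gamma}$. Let $S$ be the system of Theorem~\ref{thm:ov} for $\eps/2$ when all the input bits are $1$. Any other input gives a subfamily of $S$, in which each constraint is present either always or exactly when one specific bit is $1$. Take $N=k^C$ and $\gamma=\eps/(4C)$. It follows that, for every $D$ with $k$ sufficiently large, a monotone circuit that recognizes the infeasible subfamilies of $S$ has size $\Omega(w|S|/k^\eps)$.

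\end{document}
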